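# On Minimax Estimation of the Density of an Interpoint Distance in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ points are drawn independently from a possibly singular distribution on $\mathbf R^d$, $d=2,3$, and let $G$ be the distribution function of $|X_1-X_2|$. Known root-$n$ results for its density $g$ rest on assumptions about the conditional law of the distance given one observation. We determine what can be achieved under assumptions on $G$ alone: that $G(u)\le Mu^\alpha$, which bounds the correlation dimension from below, and that $g$ is Hölder of order $s\ge0$ near the distance of interest.

For all $0<\alpha\le d$ and all $s$ we find the minimax rate at a fixed positive distance, up to constant factors. Whatever the value of $s$, it is $n^{-1/2}$ exactly when $\alpha=2$ in the plane and $\alpha>8/3$ in space. For the integrated error over an interval away from zero, in the plane and with $s\ge1/2$, we find the rate for all $1<\alpha\le2$. It is $n^{-1/2}$ exactly when $\alpha>7/5$. Kernel estimators attain these rates, and for $s\le2$ so does the Poisson-weight estimator of Chaubey and Sen. In $\mathbf R^3$ the single condition $E|X_1-X_2|^{-8/3}<\infty$ yields a root-$n$, asymptotically normal estimator.

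# 1 Introduction and Background

Let $X_1,X_2,\dots$ be independent random vectors with a common distribution $F$ on $\mathbf R^d$. Frees (1994) found that the density of a function $h(X_1,\dots,X_m)$, $m\ge2$, can often be estimated at the rate $n^{-1/2}$ by smoothing the empirical distribution of its $\binom nm$ observed values. For non-negative $h$, Chaubey and Sen (2013) proposed smoothing with Poisson weights, which respect the boundary at zero. A principal example in both papers is the interpoint distance $D=|X_1-X_2|$, for which

$$G(u)=P(D\le u),\qquad G_n(u)=\binom n2^{-1}\sum_{i<j}\mathbf 1(|X_i-X_j|\le u).$$

Chaubey and Sen also list $G_n$ in another role. It is the correlation integral of Grassberger and Procaccia (1983), used to estimate the exponent of $G$ at zero, called the correlation dimension. We show that the two roles are connected: the exponent at zero governs how well $g=G'$ can be estimated away from zero.

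The existing theory gives sufficient conditions for the root-$n$ rate. Frees treats planar distributions with bounded density and bounded support. Theorem 5.2 of Chaubey and Sen assumes that $g$ is Lipschitz and that $D$ has a bounded conditional density given $X_1$. The functional limit theorems of Giné and Mason (2007) also start from conditional densities. For sums of squares, Schick and Wefelmeyer (2009) show that the estimator can slow down when the conditional density is not square integrable. To our knowledge, neither a sharp criterion in terms of $G$ nor the optimal rate when it fails has been available for distances.

Choose the unit of length so that the distance of interest is $1$, and put $I=[7/8,9/8]$ and $J=[3/4,5/4]$. Let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $J$. For integer $s\ge1$ it controls the Lipschitz constant of the derivative of order $s-1$, and $\|\cdot\|_0$ is the supremum norm of a continuous function. For $0<\alpha\le d$, $s\ge0$ and $M>0$, let $\mathcal F=\mathcal F(\alpha,s,M)$ consist of all $F$ such that

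$$G(u)\le Mu^\alpha\quad\text{for all }u>0,\tag{1.1}$$

and $G$ has a density $g$ on $J$ with $\|g\|_s\le M$. Nothing else is assumed about $F$. We study

$$R_n=\inf_{T}\sup_{F\in\mathcal F}E|T(1)-g(1)|,\qquad R_n^*=\inf_{T}\sup_{F\in\mathcal F}E\int_I|T-g|,$$

where $T$ ranges over all estimators based on $X_1,\dots,X_n$. Define

$$\beta=\alpha-\frac{d+1}2,\quad \kappa=\min\Big(1,\frac{d+1-\alpha}2\Big),\quad \gamma=(\kappa-\beta_+)_+,\quad s_*=\max(s,\beta).\tag{1.2}$$

Theorem 4.1 shows that $R_n\asymp n^{-s_*/(2s_*+\gamma)}$ when $\gamma>0$, and it settles the case $\gamma=0$ as well:

| $d$ | Range of $\alpha$ | Order of $R_n$ |
|---|---|---|
| 2 | $0<\alpha\le1$ | $n^{-s/(2s+1)}$ |
| 2 | $1<\alpha\le3/2$ | $n^{-s/(2s+(3-\alpha)/2)}$ |
| 2 | $3/2<\alpha<2$ | $n^{-s_*/(2s_*+3-3\alpha/2)}$ |
| 2 | $\alpha=2$ | $n^{-1/2}$ |
| 3 | $0<\alpha\le2$ | $n^{-s/(2s+1)}$ |
| 3 | $2<\alpha<8/3$ | $n^{-s_*/(2s_*+4-3\alpha/2)}$ |
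| 3 | $\alpha=8/3$ | $(\log n/n)^{1/2}$ |
| 3 | $8/3<\alpha\le3$ | $n^{-1/2}$ |

For small $\alpha$, the $\binom n2$ distances give no better rate than $n$ independent ones. For large $\alpha$, the parametric rate needs no smoothness assumption.

The integrated error has a different threshold. For $d=2$ and $s\ge1/2$, Theorem 5.1 gives $R_n^*\asymp n^{-s/(2s+(7-5\alpha)/4)}$ if $1<\alpha<7/5$. The rate is $(\log n/n)^{1/2}$ at $\alpha=7/5$ and $n^{-1/2}$ above it.

The closest analytic work concerns the distance problem of Falconer (1985). Mattila and Sjölin (1999) proved that $g$ exists and is Hölder continuous when $\alpha>(d+1)/2$; see also Iosevich, Mourgoglou and Taylor (2012). The variance of our estimator depends on a three-point quantity, $V_b$ below, which has been studied under the stronger hypothesis that *every* ball of radius $u$ has mass $O(u^\alpha)$. Under that hypothesis, Bennett, Iosevich and Taylor (2016) bound it for $\alpha>(d+1)/2$. Liu (2019), using Wolff (1999), bounds its integral in the plane for $\alpha>4/3$. Under (1.1) the thresholds turn out to be $2(d+1)/3$ and $7/5$.

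We borrow Liu's $L^2$ identity, a change of variables from Fefferman (1970) and Zygmund (1974), and the "train track" pattern of Katz and Tao (2001) and Guth *et al.* (2020). The additional work lies in the sharp variance bounds under (1.1), and in constructing distributions that attain them while $g$ stays smooth.

Section 2 describes the estimators and Section 3 gives a general lower bound. Sections 4 and 5 prove the two minimax theorems. Section 6 treats asymptotic normality, Section 7 gives examples, and Section 8 concludes.

# 2 A General Smooth Estimator of the Distance Density

Throughout, $d\in\{2,3\}$. Positive constants $C,c$ may depend on $d,\alpha,s,M$ and the weights below, but not on $n$, $b$ or $F$. For $t\in I$ and $0<b\le1/16$ consider

$$\tilde g_n(t)=\int K_b(t,u)\,dG_n(u).\tag{2.1}$$

We call the weights *of order* $\ell>0$ if $K_b(t,\cdot)$ has at most countably many discontinuities and

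$$|K_b(t,u)|\le Cb^{-1}e^{-c|u-t|/b},\qquad \Big|\int_JK_b(t,u)f(u)\,du-f(t)\Big|\le C\|f\|_rb^r\quad(0\le r\le\ell).\tag{2.2}$$

Frees' estimator with a smooth, compactly supported kernel having enough vanishing moments has any prescribed order.

The estimator of Chaubey and Sen takes $K_b(t,u)=\lambda\pi_j(\lambda t)$ for $j<\lambda u\le j+1$, where $\pi_j(z)=e^{-z}z^j/j!$. With $\lambda=b^{-2}$ it has order $2$. Indeed, the first bound in (2.2) follows from $\max_j\pi_j(z)\le Cz^{-1/2}$ and

$$\pi_j(z)e^{\theta(j-z)}=\pi_j(ze^\theta)\exp\{z(e^\theta-1-\theta)\},\qquad\theta=\pm z^{-1/2}.$$

The second follows from Taylor's formula, since $K_b(t,\cdot)$ is a probability density with mean $t+b^2/2$ and variance $O(b^2)$.

For $t\in I'=[13/16,19/16]$ put

$$Q_b(x;t)=b^{-1}F\{y:\ ||x-y|-t|\le b\},\qquad V_b(t)=\int Q_b(x;t)^2\,dF(x).$$

**Lemma 2.1** *If $\|g\|_r\le C$ for some $0\le r\le\ell$, then for $t\in I$,*

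$$E(\tilde g_n(t)-g(t))^2\le C\Big\{b^{2r}+\frac1{n^2b}+\frac1n+\frac1n\sum_{|k|\le1/(16b)}e^{-c|k|}V_b(t+kb)\Big\}.\tag{2.3}$$

**Proof:** The weights are $O(b^{-1}e^{-c/b})$ when $|u-t|\ge1/16$. Hence the bias is $O(b^r)$ and $EK_b(t,D)^2\le C/b$. The function

$$W_b(x)=\int K_b(t,|x-y|)\,dF(y)\tag{2.4}$$

is bounded in absolute value by $C+C\sum_ke^{-c|k|}Q_b(x;t+kb)$, with $k$ as in (2.3). The variance of the $U$-statistic (2.1) is at most $4n^{-1}EW_b(X_1)^2+4n^{-2}EK_b(t,D)^2$. Apply the Cauchy–Schwarz inequality to the sum over $k$. □

Write $\hat\nu(\xi)=\int e^{-ix\cdot\xi}d\nu(x)$. Let $N_b$ be the centred normal density with covariance $b^2$ times the identity. Let $\sigma_t$ be the uniform probability on the sphere $|x|=t$, and $\omega_d$ the area of the unit sphere. The transform $\hat\sigma_1(\xi)$ is the Bessel function $\mathcal J_0(|\xi|)$ for $d=2$ and is $\sin|\xi|/|\xi|$ for $d=3$. Thus

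$$|\hat\sigma_1(\xi)|+|\nabla\hat\sigma_1(\xi)|\le C(1+|\xi|)^{-(d-1)/2}.\tag{2.5}$$

Since $\sigma_t*N_b(z)\ge c/b$ when $||z|-t|\le b$, we also have

$$Q_b(x;t)\le C\,\sigma_t*N_b*F(x).\tag{2.6}$$

**Lemma 2.2** *Assume (1.1). Let $F_i$ be the restrictions of $F$ to Borel sets that cover no point more than $m$ times. Then for all $R>0$,*

$$\sum_i\int_{|\xi|\le R}|\hat F_i|^2\,d\xi\le CmR^{d-\alpha}.$$

**Proof:** Bound the indicator of the ball by $2e^{-|\xi|^2/2R^2}$. The sum is then at most

$$CR^d\sum_i\iint e^{-R^2|x-y|^2/2}dF_i\,dF_i\le CmR^dEe^{-R^2D^2/2}=CmR^d\int_0^\infty G(z/R)ze^{-z^2/2}dz.$$

Now use (1.1). □

In particular, (1.1) with $\alpha=d$ implies that $F$ has a density $f\in L^2$. The converse holds for some $M$, because the density of $X_1-X_2$ is at most $\|f\|_{L^2}^2$.

The next lemma is the Mattila–Sjölin theorem in the form we need.

**Lemma 2.3** *If (1.1) holds with $\beta>0$, then $G$ has a continuous density on $(0,\infty)$, and $\|g\|_r\le C$ for each fixed $r\le\beta$ with $r<1$.*

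**Proof:** We claim that

$$g(u)=(2\pi)^{-d}\omega_du^{d-1}\int\hat\sigma_1(u\xi)|\hat F(\xi)|^2d\xi .$$

By (2.5) and Lemma 2.2, the frequencies $1+|\xi|\asymp2^k$ contribute $O(2^{-k\beta})$ to the right side and $O(2^{k(1-\beta)})$ to its derivative, locally uniformly in $u>0$. The formula holds for $F*N_\eta$ by Fourier inversion, and therefore for $F$ on letting $\eta\to0$. On $J$ we get $|g(u)-g(t)|\le C\sum_k2^{-k\beta}\min(1,2^k|u-t|)\le C|u-t|^r$. □

# 3 A General Lower Bound

For a finite measure $\mu$, put $G_\mu(u)=(\mu\times\mu)\{|x-y|\le u\}$, and let $g_\mu$ be its density on $J$. Call a family of compactly supported measures *admissible* if, uniformly over the family,

$$\mu(\mathbf R^d)\le C,\qquad G_\mu(u)\le Cu^\alpha\quad(0<u\le1/4),\qquad\|g_\mu\|_s\le C.\tag{3.1}$$

To *join* finitely many measures means to translate their supports to mutual distances greater than $2$ and add them. Masses, the functions $G_\mu$ on $[0,2]$, and the densities $g_\mu$ then add.

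The following variant of the method of Assouad (1983) serves for both losses.

**Lemma 3.1** *Let $\mu=\mu_n$ be admissible. Let $0\le P_i\le1$ be finitely many functions such that the sets $\{P_i>0\}$ are disjoint, and no two points of their union are at a distance belonging to $J$. Let $v_i$ be the density on $J$ of the image of $(P_i\mu)\times\mu$ under $(x,y)\mapsto|x-y|$. Suppose that*

$$n\int P_i^2d\mu\le C\ \text{ for all }i,\qquad\Big\|\sum_i\varepsilon_iv_i\Big\|_s\le C\ \text{ for all signs }\varepsilon_i.\tag{3.2}$$

*Then*

$$R_n\ge c\Big(\sum_iv_i(1)^2\Big)^{1/2},\qquad R_n^*\ge c\int_I\Big(\sum_iv_i(t)^2\Big)^{1/2}dt.$$

**Proof:** Let $\mu'$ be a distant translate of the restriction of $\mu$ to $\bigcup_i\{P_i>0\}$, and let $P_i'$ be the translated functions. Regard $P_i$ as zero on the support of $\mu'$, and $P_i'$ as zero on that of $\mu$. For a small constant $\eta$ put

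$$F_\varepsilon=\eta\Big(1+\tfrac12\sum\varepsilon_iP_i\Big)\mu+\eta\Big(1-\tfrac12\sum\varepsilon_iP_i'\Big)\mu'+\mu''.$$

Here $\mu''$ supplies the remaining mass, which does not depend on $\varepsilon$. It is uniform on $m$ balls of diameter $1/4$, each at distance more than $u_0=\max(2,M^{-1/\alpha})$ from everything else.

For $u\le u_0$ we have $G_{F_\varepsilon}(u)\le C(\eta^2+m^{-1})u^\alpha$, and for $u>u_0$ condition (1.1) is trivial. On $J$, the terms quadratic in the $P_i$ vanish, as do those involving $\mu'$ or $\mu''$. The distance density there is

$$g_\varepsilon=\eta^2\Big(g_\mu+\sum\varepsilon_iv_i\Big).$$

Thus every $F_\varepsilon$ lies in $\mathcal F$ if $\eta$ is small and $m$ is large.

We may write $F_\varepsilon=(1+\sum\varepsilon_ih_i)F_0$, where the $h_i$ are non-zero on disjoint sets and have $F_0$-mean zero. For small $\eta$, (3.2) gives $\int h_i^2dF_0\le1/n$.

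Give $\varepsilon$ the uniform prior. The likelihood factors as $\prod_i\prod_k(1+\varepsilon_ih_i(X_k))$, so the signs are independent under the posterior. Let $\varepsilon'$ be a second, conditionally independent draw from the posterior. Two distributions differing in one sign have Hellinger affinity at least $1-1/n$. Every randomized guess of $\varepsilon_i$ therefore errs with probability at least $\frac14(1-1/n)^{2n}$. In particular $P(\varepsilon_i'\ne\varepsilon_i)\ge c$.

Fix $t$, and put $Y=\sum(\varepsilon_i-\varepsilon_i')v_i(t)$ and $S^2=\sum v_i(t)^2$. Given the data, the summands of $Y$ are independent and symmetric. Hence $EY^2\ge cS^2$ and $EY^4\le48S^4$, and Hölder's inequality gives $E|Y|\ge cS$. For any estimator $T$,

$$2E|T(t)-g_\varepsilon(t)|\ge E|g_\varepsilon(t)-g_{\varepsilon'}(t)|=\eta^2E|Y|\ge cS.$$

Take $t=1$, or integrate over $I$. □

# 4 Minimax Properties of $\tilde g_n(\cdot)$ at a Point

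We first bound $V_b$. The following inequality comes from the usual dyadic argument for products in Sobolev spaces.

**Lemma 4.1** *Assume (1.1). If $v$ is continuous and $\hat v\in L^1\cap L^2$, then*

$$\int|v|^2dF\le C\int|\hat v(\xi)|^2(1+|\xi|)^{d-\alpha/2}d\xi.$$

**Proof:** Write $v=\sum_{k\ge0}v_k$, where $\hat v_k$ is the restriction of $\hat v$ to $2^k\le1+|\xi|<2^{k+1}$. The series converges uniformly. Put $z_k=2^{k(d/2-\alpha/4)}\|v_k\|_{L^2}$.

For $j\le k$, the Fourier transform of $v_j\bar v_k$ is supported in $|\xi|\le2^{k+2}$, and $\sup|v_j|\le C2^{jd/2}\|v_j\|_{L^2}$. Parseval's formula and Lemma 2.2 give

$$\Big|\int v_j\bar v_k\,dF\Big|\le C2^{k(d-\alpha)/2}\|v_j\bar v_k\|_{L^2}\le C2^{-(k-j)\alpha/4}z_jz_k.$$

The sum over $j\le k$ is at most $C\sum z_k^2$. □

**Lemma 4.2** *For $F\in\mathcal F$ and $t\in I'$ we have $V_b(t)\le Cb^{-\gamma}$, except that for $d=3$, $\alpha=8/3$ the bound is $C\log(1/b)$.*

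**Proof:** Partition $\mathbf R^d$ into cubes of diameter $b$. The squares of their masses sum to at most $G(b)$, and the shell defining $Q_b(x;t)$ meets at most $Cb^{1-d}$ of them. By the Cauchy–Schwarz inequality, $Q_b\le Cb^{-(d+1-\alpha)/2}$. Since also $Q_b\le1/b$, we have $Q_b\le Cb^{-\kappa}$. As $\int Q_b\,dF\le2M$, it follows that $V_b\le Cb^{-\kappa}$. This is the assertion for $\beta\le0$.

Let $\beta>0$, so that $\kappa-\beta=d+1-3\alpha/2$. By (2.5), (2.6) and Lemmas 4.1 and 2.2,

$$V_b(t)\le C\int|\hat F|^2(1+|\xi|)^{1-\alpha/2}e^{-b^2|\xi|^2}d\xi\le C\sum_{k\ge0}2^{k(\kappa-\beta)}e^{-c4^kb^2}.\tag{4.1}$$

The sum gives the assertion unless $d=\alpha=2$. In that case the integral is at most $\int|\hat F|^2\le C$. □

**Theorem 4.1** *Let $d\in\{2,3\}$, $0<\alpha\le d$, $s\ge0$ and $M>0$. With the notation (1.2), as $n\to\infty$,*

$$R_n\asymp\begin{cases}n^{-s_*/(2s_*+\gamma)}&\text{if }\alpha<2(d+1)/3,\\ (\log n/n)^{1/2}&\text{if }d=3,\ \alpha=8/3,\\ n^{-1/2}&\text{otherwise.}\end{cases}$$

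*The estimator (2.1), with weights of order at least $\max(s_*,1/2)$, attains this rate in root mean square. One takes $b\asymp n^{-1/(2s_*+\gamma)}$ in the first case and $b\asymp1/n$ in the others.*

**Proof:** *Upper bound.* The first case is the case $\gamma>0$. There $\beta<1$, so $\|g\|_{s_*}\le C$ by assumption or by Lemma 2.3. Lemmas 2.1 and 4.2 bound the mean squared error by

$$C\big(b^{2s_*}+n^{-1}b^{-\gamma}+n^{-2}b^{-1}\big).$$

The first two terms are of the same order. Since $s_*+\gamma\ge\kappa\ge1/2$, we have $nb^{1-\gamma}\ge c$, so the third is no larger. In the other cases $\beta\ge1/2$, and we use the same lemmas with $r=1/2$.

*A construction for the lower bound.* A small cluster at the centre of a thin shell makes $V_b$ large, but it also puts a spike in $g$. We add coarser clusters and shells whose contributions complete the spike to a smooth function.

Let $b\le2^{-6}$ be a power of $2$, and put $b_j=2^jb$ for $0\le j\le N$, where $b_N=2^{-6}$. Fix a smooth radial probability density supported in the unit ball, and let $\phi_j$ be its rescaling to radius $b_j$. Put $A_j=\{x:||x|-1|\le2b_j\}$. Define

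$$\zeta_0=\phi_0,\quad\psi_0=\mathbf 1_{A_0},\qquad\zeta_j=\phi_0*\cdots*\phi_{j-1},\quad\psi_j=\phi_j*\mathbf 1_{A_j}-\mathbf 1_{A_{j-1}}\quad(j\ge1).$$

Each $\zeta_j$ is a probability density, bounded by $Cb_j^{-d}$ and supported in $|x|\le b_j$. Since $\phi_j*\mathbf 1_{A_j}=1$ on $A_{j-1}$, we have $0\le\psi_j\le1$, and $\psi_j$ is supported in $||x|-1|\le3b_j$. By telescoping,

$$\sum_{j=0}^N\zeta_j*\psi_j=\phi_0*\cdots*\phi_N*\mathbf 1_{A_N}.\tag{4.2}$$

Because of the factor $\phi_N$, each derivative of the right side is bounded independently of $b$.

Given $H>0$ and positive numbers with $p_ja_j=H$, let $\mu_j$ have density $p_j\zeta_j+a_j\psi_j$, and put $q_j=a_jb_j$. We call the join $\mu$ of $\mu_0,\dots,\mu_N$ a *tower*. Three kinds of pairs occur within $\mu_j$.

- Two points of the central cluster contribute nothing on $J$.
- A central point and a shell point contribute $2H\omega_du^{d-1}(\zeta_j*\psi_j)(ue)$, where $e$ is any unit vector. The sum over $j$ is controlled by (4.2).
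- Two shell points contribute a mixture, of total weight $O(q_j^2)$, of the laws of $(\rho^2+\rho'^2-2\rho\rho'Z)^{1/2}$. Here $\rho,\rho'$ are within $3/64$ of $1$, and $Z$ has density proportional to $(1-z^2)^{(d-3)/2}$. These laws have uniformly smooth densities on $J$.

Consequently

$$\mu(\mathbf R^d)\le C\sum_j(p_j+q_j),\qquad\|g_\mu\|_s\le C\Big(H+\sum_jq_j^2\Big).\tag{4.3}$$

Bounding the mass of a ball of radius $u\le1/4$ gives

$$G_\mu(u)\le C\sum_j\big\{p_j^2\min(1,u/b_j)^d+q_j^2u^{d-1}\min(1,u/b_j)\big\}.\tag{4.4}$$

Let $P$ equal $\delta\in(0,1]$ on the central cluster of $\mu_0$, and zero elsewhere. The corresponding function in Lemma 3.1 is $v(u)=\delta H\omega_du^{d-1}(\zeta_0*\psi_0)(ue)$. Hence

$$\int P^2d\mu=\delta^2p_0,\qquad v(1)=\omega_d\delta H,\qquad\|v\|_s\le C\delta Hb^{-s}.\tag{4.5}$$

*Lower bound for $\gamma>0$.* It suffices to find admissible measures satisfying (4.5) with

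$$H=b^{\beta_+},\qquad p_0=H^2b^\gamma.\tag{4.6}$$

Indeed, choose $nb^{2s_*+\gamma}\asymp1$ and $\delta=b^{s_*}/H\le1$. Then (3.2) holds, and Lemma 3.1 gives $R_n\ge cb^{s_*}$. There are three cases.

(i) Let $d-1<\alpha<2(d+1)/3$. Take $a_j=b_j^{-\kappa}$ and $p_j=Hb_j^\kappa$. Then (4.6) holds, $p_j\le b_j^{\beta+\kappa}=b_j^{\alpha/2}$, and $q_j^2=b_j^{\alpha-d+1}$. Since $0<\alpha-d+1<1$, summing geometric series in (4.3) and (4.4) gives (3.1).

(ii) Let $d=2$ and $\alpha\le1$, so that $H=\gamma=1$. Take $p_0=b$, and $p_j=b_j^{1/2}$ for $j\ge1$. Then $q_0=1$, and $q_j=b_j^{1/2}$ for $j\ge1$. The sums in (4.3) are bounded, and (4.4) is $O(u)$.

(iii) Let $d=3$ and $\alpha\le2$, so that again $H=\gamma=1$. Keep only $\mu_0$, with $p_0=b$ and $q_0=1$. It has bounded mass and $G_{\mu_0}(u)\le Cu^2$. Write its centre–shell contribution as $u\chi(u)$. The function $\chi$ is smooth and supported in $|u-1|\le3b$, and $\int|\chi'|\le C$.

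In $\mathbf R^3$, the distance between independent points with laws $\sigma_\rho$ and $\sigma_{\rho'}$ has density $u/(2\rho\rho')$ on $[|\rho-\rho'|,\rho+\rho']$. Join $\mu_0$ with the two measures

$$\mu_\pm=\sigma_{1/4}+\int\tfrac14\big(z\mp\tfrac14\big)\,\chi'_\pm(z)\,\sigma_{z\mp1/4}\,dz,$$

where $\chi'_\pm$ are the positive and negative parts of $\chi'$. Both have bounded mass and $G_{\mu_\pm}(u)\le Cu^2$. On $J$, their cross terms together with that of $\mu_0$ add up to

$$u\Big\{\chi(u)+\int_{z>u}\chi_+'(z)\,dz+\int_{z<u}\chi_-'(z)\,dz\Big\}=u\int\chi_+'.$$

The remaining terms of $g_{\mu_\pm}$ are linear on $J$ with bounded slope. Thus the join is admissible.

*Lower bound for $d=3$, $\alpha=8/3$.* For each power of two $b\in[n^{-1/(2s+2)},2^{-6}]$, take the tower with $H=b^{2/3}$, $p_j=b^{1/3}b_j$ and $q_j=b^{1/3}$. Both bounds in (4.3) are $O(b^{1/3}\log(1/b))$, and (4.4) is at most

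$$Cb^{2/3}u^2\sum_j\min(1,u/b_j)\le Cu^{8/3}(b/u)^{2/3}\log(1+u/b).$$

Summing over $b$ shows that the join of all these towers is admissible.

Perturb each tower separately, with $\delta=n^{-1/2}b^{-2/3}\le1$. Then $n\delta^2p_0=1$ and $\sum_b\|v_b\|_s\le Cn^{-1/2}\sum_bb^{-s}\le C$, so (3.2) holds. There are at least $c\log n$ towers, each with $v_b(1)=\omega_3n^{-1/2}$. Lemma 3.1 gives $R_n\ge c(\log n/n)^{1/2}$.

*The remaining cases.* Take $b=2^{-6}$, $p_0=a_0=1$ and $\delta=n^{-1/2}$. This fixed measure is admissible for every $\alpha\le d$, and so always

$$R_n\ge cn^{-1/2},\qquad R_n^*\ge cn^{-1/2}.\tag{4.7}$$

This completes the proof. □

**Remark 4.1** With $s=0$, the rate is $n^{-(2\alpha-d-1)/\alpha}$ for $(d+1)/2<\alpha<2(d+1)/3$. With $s=0$ and $\alpha\le(d+1)/2$, no estimator is uniformly consistent.

**Remark 4.2** Condition (1.1) can be examined in the data down to very small distances. A ball of radius $u$ is covered by boundedly many sets of diameter $u$, so its mass is at most $CG(u)^{1/2}$. Hence, for every $F$,

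$$\operatorname{Var}G_n(u)\le C\big(n^{-1}G(u)^{3/2}+n^{-2}G(u)\big).$$

The relative error of $G_n(u)$ is therefore small whenever $n^2G(u)$ is large.

# 5 Minimax Properties of $\tilde g_n(\cdot)$ under Integrated Error

In this section $d=2$ and $1<\alpha\le2$. Write $e_\theta=(\cos\theta,\sin\theta)$ and $\gamma^*=(7-5\alpha)/4$.

**Lemma 5.1** *Assume (1.1), and let $\nu$ be the restriction of $F$ to a unit square. For $r>0$ and $f\in L^2[0,2\pi]$,*

$$\int\Big|\int_0^{2\pi}f(\theta)e^{irx\cdot e_\theta}d\theta\Big|^2d\nu(x)\le C(1+r)^{-(1+\alpha)/4}\|f\|_{L^2}^2.$$

**Proof:** We may assume that $r\ge1$ and, by the triangle inequality, that $f$ is supported in an interval of length $\pi/2$. Normalize $\|f\|_{L^2}=1$. The left side is at most

$$\iint|f(\theta)f(\theta')|\,|\hat\nu(r(e_\theta-e_{\theta'}))|\,d\theta\,d\theta'.$$

First consider $|\theta-\theta'|>r^{-1/2}$. The map

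$$(\theta,\theta')\mapsto\xi=r(e_\theta-e_{\theta'})=2r\sin\frac{\theta-\theta'}2\;e_{(\theta+\theta'+\pi)/2}$$

is one-to-one there, and $|\xi|\ge\sqrt r/2$. Its Jacobian is $r^2|\sin(\theta-\theta')|\ge cr|\xi|$. By the Cauchy–Schwarz inequality, Lemma 2.2 and $\alpha>1$, this region contributes at most

$$C\Big(r^{-1}\int_{|\xi|\ge\sqrt r/2}\frac{|\hat\nu(\xi)|^2}{|\xi|}d\xi\Big)^{1/2}\le Cr^{-(1+\alpha)/4}.$$

On $|\theta-\theta'|\le r^{-1/2}$, use $2|f(\theta)f(\theta')|\le|f(\theta)|^2+|f(\theta')|^2$. For fixed $\theta$, the point $\xi$ traces a circular arc $\Gamma$ of length at most $2\sqrt r$ inside the disc $|\xi|\le\sqrt r$. The contribution is thus at most

$$\sup_\Gamma r^{-1}\int_\Gamma|\hat\nu|\le Cr^{-3/4}\sup_\Gamma\Big(\int_\Gamma|\hat\nu|^2\Big)^{1/2},\tag{5.1}$$

with integrals taken in arc length.

Let $\psi$ be a translate of a fixed smooth cutoff, equal to $1$ on the square. Since $\nu=\psi\nu$, we have $|\hat\nu|^2\le C|\hat\nu|^2*|\hat\psi|$. A circle has bounded length inside any unit disc, and $\hat\psi$ decreases rapidly. The integral of $|\hat\psi(\cdot-\xi)|$ over $\Gamma$ is therefore at most $C(1+\operatorname{dist}(\xi,\Gamma))^{-3}$. By Lemma 2.2,

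$$\int_\Gamma|\hat\nu|^2\le C\int|\hat\nu(\xi)|^2(1+|\xi|/\sqrt r)^{-3}d\xi\le Cr^{(2-\alpha)/2}.$$

So (5.1) is also $O(r^{-(1+\alpha)/4})$. □

**Lemma 5.2** *Under (1.1), $\int_{I'}V_b(t)\,dt$ is $O(b^{-\gamma^*})$, $O(\log(1/b))$ or $O(1)$, according as $\alpha<7/5$, $\alpha=7/5$ or $\alpha>7/5$.*

**Proof:** Tile the plane by unit squares $S$. Let $F_S$ be the restriction of $F$ to the concentric square of side $5$, and put $v=N_b*F_S$. For $x\in S$, (2.6) holds with $F_S$ in place of $F$. In polar coordinates,

$$\sigma_t*v(x)=(2\pi)^{-2}\int_0^\infty\mathcal J_0(tr)U_r(x)\,r\,dr,\qquad U_r(x)=\int_0^{2\pi}\hat v(re_\theta)e^{irx\cdot e_\theta}d\theta.$$

Plancherel's theorem for radial functions gives the identity of Liu (2019),

$$\int_0^\infty|\sigma_t*v(x)|^2\,t\,dt=(2\pi)^{-4}\int_0^\infty|U_r(x)|^2\,r\,dr.$$

Integrate over $x\in S$ with respect to $F$, apply Lemma 5.1, and sum over $S$. By Lemma 2.2,

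$$\int_{I'}V_b\le C\sum_S\int|\hat F_S|^2(1+|\xi|)^{-(1+\alpha)/4}e^{-b^2|\xi|^2}d\xi\le C\sum_{k\ge0}2^{k\gamma^*}e^{-c4^kb^2},$$

because $2-\alpha-(1+\alpha)/4=\gamma^*$. □

**Theorem 5.1** *Let $d=2$, $1<\alpha\le2$, $s\ge1/2$ and $M>0$. As $n\to\infty$,*

$$R_n^*\asymp\begin{cases}n^{-s/(2s+(7-5\alpha)/4)}&\text{if }\alpha<7/5,\\(\log n/n)^{1/2}&\text{if }\alpha=7/5,\\n^{-1/2}&\text{if }\alpha>7/5.\end{cases}$$

*The estimator (2.1), with weights of order at least $s$, attains this rate in root mean integrated square on $I$. One takes $b\asymp n^{-1/(2s+\gamma^*)}$ in the first case and $b\asymp1/n$ in the others.*

**Proof:** *Upper bound.* In all cases $b\ge c/n$. Integrate (2.3) over $I$ with $r=s$ and use Lemma 5.2.

*A construction for the lower bound.* By (4.7) we may assume $\alpha\le7/5$. We place a row of thin parallel slats opposite a smoothly filled strip. The strip keeps $g$ smooth, although the distances from any one of its points to the slats are highly concentrated.

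Let $b$ be a sufficiently small power of $2$. Choose a power of two $L\asymp b^{\alpha/2-1}$, and put

$$\tau=Lb,\qquad w=\sqrt b/2,\qquad q=b^{(\alpha-1)/4}.$$

Take independent variables as follows: $Z$ is uniform on $\{0,\dots,(32\tau)^{-1}-1\}$, the variables $U,U',U''$ are uniform on $[0,1]$, and $Y$ has a fixed smooth density $\chi$ supported in $[0,1/32]$. Put $Y'=1+\tau Z+bU/4$. Let $A$ be the law of $(Y',wU')$, let $B$ be the law of $(-Y,wU'')$, and put $\mu=q(A+B)$.

The supports of $A$ and $B$ have diameter less than $1/4$ and are at least $1$ apart. Treating the two coordinates separately gives, for $u\le1/4$,

$$G_\mu(u)\le Cq^2\{u+\tau\min(1,u/b)\}\min(1,u/\sqrt b)\le Cu^\alpha\{\Lambda(u/\sqrt b)+\Lambda(u/b)\},\tag{5.2}$$

where $\Lambda(z)=z^{1-\alpha}\min(1,z)\le1$.

Fix a non-zero smooth $\psi$ with $0\le\psi\le1$, supported in $[0,1/4]$. For $0\le l<L$ and $0<\delta\le1$, define on the support of $B$

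$$P_l(x)=\delta\sum_{k\equiv l\ (\mathrm{mod}\ L)}\psi(-x_1/b-k),$$

and put $P_l=0$ elsewhere. These functions have disjoint supports. A Riemann sum for $\chi$ with mesh $\tau$ shows that $\int P_l\,dB\asymp\delta/L$.

If $P_l(x)>0$ and $y$ is in the support of $A$, then $y_1-x_1$ belongs to $1+b(l+L\mathbf Z)+[0,b/2]$. The distance $|x-y|$ exceeds $y_1-x_1$ by at most $w^2/2=b/8$. Thus the functions $v_l$ of Lemma 3.1 have disjoint supports, all inside $I$, and

$$\int P_l^2d\mu\le\frac{Cq\delta^2}L,\qquad\int_I\Big(\sum_lv_l^2\Big)^{1/2}=\sum_lq^2\int P_l\,dB\asymp q^2\delta.\tag{5.3}$$

To check smoothness, put $\Delta=w(U'-U'')$. If the density $\chi$ of $Y$ is replaced by a signed function $f$ supported in $[0,1/32]$, the resulting distance density between $A$ and $B$ on $J$ is

$$u\mapsto E\Big[f\big(\sqrt{u^2-\Delta^2}-Y'\big)\frac u{\sqrt{u^2-\Delta^2}}\Big].$$

Its Hölder norm is at most a constant times that of $f$ on the line. Therefore

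$$\|g_\mu\|_s\le Cq^2,\qquad\Big\|\sum_l\varepsilon_lv_l\Big\|_s\le Cq^2\delta b^{-s}.\tag{5.4}$$

In particular $\mu$ is admissible. Note also that $q^3L\asymp b^{-\gamma^*}$.

*Lower bound for $\alpha<7/5$.* Take $nb^{2s+\gamma^*}\asymp1$ and $\delta=b^s/q^2\le1$. Then $nq\delta^2/L\asymp1$, so (3.2) holds. Lemma 3.1 and (5.3) give $R_n^*\ge cb^s$.

*Lower bound for $\alpha=7/5$.* Join the measures belonging to all sufficiently small powers of two $b\ge n^{-1/(2s+2)}$. There are $N\asymp\log n$ of them. The numbers $q=b^{1/10}$ are summable. The sum over $b$ of the last bracket in (5.2) is bounded uniformly in $u$, since $1<\alpha<2$. Hence the join is admissible.

At each scale take $\delta=n^{-1/2}q^{-2}\le1$. Then $nq\delta^2/L\asymp1$ and $\sum_bq^2\delta b^{-s}\le C$, so (3.2) holds. By the Cauchy–Schwarz inequality and (5.3),

$$\int_I\Big(\sum_{b,l}v_{b,l}^2\Big)^{1/2}\ge N^{-1/2}\sum_b\int_I\Big(\sum_lv_{b,l}^2\Big)^{1/2}\ge c(N/n)^{1/2}.$$

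Lemma 3.1 completes the proof. □

**Remark 5.1** For $\alpha\le1$, the class $\mathcal F(\alpha,s,M)$ contains $\mathcal F(6/5,s,M')$ for small $M'$. So for $s\ge1/2$ and all $0<\alpha\le2$, the integrated error has the root-$n$ rate if and only if $\alpha>7/5$.

**Corollary 5.1** *Let $d=2$ and fix $\ell\ge1/2$. One estimator, which does not use $\alpha$, $s$ or $M$, attains the order of $R_n^*$ for all $1<\alpha\le2$, $1/2\le s\le\ell$ and $M>0$.*

**Proof:** We use the selection rule of Yatracos (1985). Given candidates $f_1,\dots,f_m$, let $\psi$ range over the functions $\mathbf 1_I\operatorname{sign}(f_i-f_j)$. Let $\bar\psi$ be the average of $\psi$ over at least $cn$ fresh, independent distances. Select the candidate $f$ that minimizes $\max_\psi|\int\psi f-\bar\psi|$. The triangle inequality gives

$$\int_I|f-g|\le3\min_i\int_I|f_i-g|+2\max_\psi\Big|\bar\psi-\int\psi g\Big|.$$

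By Hoeffding's inequality, the last term has mean $O((n^{-1}\log 2m)^{1/2})$.

Split the sample into three parts. From the first, compute (2.1) with weights of order $\ell$ for all powers of two $b\in[1/(2n),1/16]$. Select among these using disjoint pairs from the second part. Then use the third part to select between the winner and the candidate with the smallest $b$.

The first selection adds $O((n^{-1}\log\log n)^{1/2})$, which is negligible for $\alpha\le7/5$. The second adds $O(n^{-1/2})$ and secures the rate for $\alpha>7/5$. □

# 6 Asymptotic Normality of $\tilde g_n(\cdot)$

For distances, the assumption of a bounded conditional density can be replaced by a condition on $G$ at zero.

**Theorem 6.1** *Suppose that $d=2$ and $G(u)=O(u^2)$, or that $d=3$ and $ED^{-8/3}<\infty$. Let $t\in I$, let the weights have order $\ell$, and let $b\to0$ with $nb\to\infty$. Then $W_b$ of (2.4) converges in $L^2(F)$ to a function $g_1(\cdot\,;t)$, and*

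$$\sqrt n\,\big(\tilde g_n(t)-E\tilde g_n(t)\big)\to^{\mathcal D}N\big(0,\,4\operatorname{Var}g_1(X_1;t)\big).$$

*The centring may be replaced by $g(t)$ if $\|g\|_r<\infty$ and $nb^{2r}\to0$ for some $r\le\ell$. For $d=3$, the condition $\|g\|_{2/3}<\infty$ holds automatically.*

**Proof:** Here constants may depend on $F$. Condition (1.1) holds with $\alpha=2(d+1)/3$, by Markov's inequality when $d=3$. Lemma 2.3 shows that $G$ is continuous and that $g$ is bounded on $J$, and it gives the last assertion. Moreover,

$$\int|\hat F|^2(1+|\xi|)^{1-\alpha/2}d\xi<\infty.\tag{6.1}$$

For $d=2$ this is Lemma 2.2. For $d=3$ it follows from the energy formula $ED^{-\alpha}=c\int|\hat F|^2|\xi|^{\alpha-d}d\xi$, valid for $0<\alpha<d$. That formula is obtained by integrating the identity $\int|\hat F|^2e^{-|\xi|^2/2R^2}d\xi=(2\pi)^{d/2}R^dEe^{-R^2D^2/2}$ against $R^{\alpha-d-1}dR$.

Put $k_b(x)=K_b(t,|x|)$, so that $W_b=k_b*F$ and

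$$\hat k_b(\xi)=\omega_d\int_0^\infty K_b(t,u)u^{d-1}\hat\sigma_1(u\xi)\,du.$$

By (2.2) and (2.5), $\hat k_b$ converges pointwise as $b\to0$, and $|\hat k_b(\xi)|\le C(1+|\xi|)^{-(d-1)/2}$.

Apply Lemma 4.1 to $(k_b-k_{b'})*N_\eta*F$ and let $\eta\to0$. Since $G$ has no atoms, $k_b*N_\eta(X_1-X_2)\to k_b(X_1-X_2)$ boundedly and almost surely. We obtain

$$\int|W_b-W_{b'}|^2dF\le C\int|\hat k_b-\hat k_{b'}|^2|\hat F|^2(1+|\xi|)^{d-\alpha/2}d\xi.$$

The right side tends to zero as $b,b'\to0$, by (6.1) and dominated convergence. This defines $g_1$.

In the Hoeffding decomposition of $\tilde g_n(t)$, the degenerate part has variance $O(n^{-2}b^{-1})=o(1/n)$. The linear part is $2n^{-1}\sum_i\{g_1(X_i;t)-Eg_1(X_1;t)\}+o_P(n^{-1/2})$. The central limit theorem and the bias bound $O(b^r)$ finish the proof. □

**Remark 6.1** The exponent $8/3$ is sharp in the minimax sense. Over the class $ED^{-8/3}\le M$ in $\mathbf R^3$, the integral in (4.1) is bounded, so the root-$n$ rate holds uniformly. For $0<a<8/3$, the class $ED^{-a}\le M$ contains $\mathcal F(\alpha,s,M')$ for $a<\alpha<8/3$ and small $M'$. Theorem 4.1 then excludes that rate, however large $s$ is.

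# 7 Examples

## 7.1 Planar Locations

Suppose that locations are sampled independently from a square-integrable density in the plane. The density may be unbounded and nowhere continuous, and its support may have any shape. By Lemma 2.3 and Theorem 4.1, the Poisson-weight estimator with $\lambda=n^2$ is root-$n$ consistent at $t=1$, uniformly over bounded subsets of $L^2$.

If only $G(u)\le Mu^{3/2}$ is known and $g$ is Lipschitz on $J$, the two losses separate. The minimax rate at a point is $n^{-4/11}$, while the integrated error still has the rate $n^{-1/2}$.

## 7.2 A Singular Distribution in Space

The natural probability measure on the Menger sponge satisfies (1.1) with $\alpha=\log20/\log3>8/3$. It has no density, but $ED^{-8/3}<\infty$. By Theorem 6.1, the Poisson-weight estimator is asymptotically normal about $g(t)$, $t\in I$, at the root-$n$ rate whenever $\lambda/n^{3/2}\to\infty$ and $\lambda/n^2\to0$.

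# 8 Summary and Concluding Remarks

For interpoint distances, the behaviour of $G$ at the boundary decides whether Frees' parametric rate is available in the interior. At a point the threshold is $2$ in the plane and $8/3$ in space. For integrated error in the plane, with $s\ge1/2$, it is $7/5$. Below these thresholds no finite order of smoothness of $g$ restores the parametric rate. In every case covered by Theorems 4.1 and 5.1, smoothing $G_n$ is rate optimal, even among estimators that use the coordinates of the points.

These are worst-case results for independent observations over classes defined by $G$. The least favourable distributions are very inhomogeneous, and some of them spread over regions that grow with $n$. A particular homogeneous fractal may permit a faster rate. We have not determined the rates for $d\ge4$, the integrated rate for $d=3$, or the planar integrated rate when $\alpha\le1$ or $s<1/2$.
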